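# Nose Curves of Radial and Mesh Direct Current Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nose curve of a bus records its squared voltage as all power injections are scaled up from zero. In a direct current (DC) network with one swing bus and constant-power injections, this curve is concave, and its initial tangent is the affine bound used to make relaxations of optimal power flow exact. We determine all positive functions $g$ on $[0,1]$, with $g(0)=1$, that are uniform limits of nose curves. Network size, conductances and the signs of the injections are unrestricted, and no voltage limits are imposed. Such a function is a limit if and only if $\zeta g(1/\zeta)$ continues analytically to a self-map of the upper half-plane. It is a limit for radial networks if and only if this map is also injective, and then path networks suffice. A matrix inequality therefore separates radial from general networks using data at one bus. We also construct a five-bus ring whose nose curve cannot be approximated by radial networks of any size.

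**Index Terms**—Direct current networks, Loewner equation, network synthesis, power flow, radial networks.

## I. INTRODUCTION

Voltages in a direct current (DC) network depend nonlinearly on the power injections. This dependence is commonly displayed as a nose curve: all injections are multiplied by a factor $t$, and the voltage of one bus is plotted against $t$. Gan and Low [1] bound the squared voltage from above by an affine function $\hat v$, and use it to obtain an optimal power flow (OPF) problem whose second-order cone programming (SOCP) relaxation is exact. Their bound is the tangent to the nose curve at $t=0$. This paper asks what shapes the curve can take below that tangent.

Nose curves have been studied in three ways.

1. *Linearization.* Affine bounds and error estimates are given in [1]–[3].
2. *Order and convexity.* A high-voltage solution exists whenever any solution does, and the solvable injections form a convex set [4]–[6]. Monotone iterations for this solution are studied in [7], [8].
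3. *Analytic continuation.* The holomorphic embedding method treats voltages as algebraic functions of a complex loading factor [9], [10].

These works establish properties of the solution in a given network. To our knowledge, none determines whether a given curve comes from a network. In linear circuit theory such questions are answered by synthesis theorems, beginning with Foster's [11]. We consider three of them for constant-power networks:

1. *Radial networks*: Which curves can a tree produce?
2. *Mesh networks*: Which further curves do loops allow?
3. *Detection*: Can a loop be recognized from the voltage of a single bus?

*Summary of Contributions:* We work with a fixed loading interval that stops short of voltage collapse, and describe the uniform closure of the set of nose curves. Generators and loads are both allowed, and voltage limits are not imposed. To a curve $g$ we associate $G(\zeta)=\zeta g(1/\zeta)$.

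First, the limits of radial nose curves correspond exactly to the injective analytic self-maps $G$ of the upper half-plane. Each is approximated by a single unbranched feeder. The reason is that a feeder with rapidly decreasing conductances can integrate Loewner's differential equation.

Second, the limits of arbitrary nose curves correspond to all analytic self-maps, injective or not. Equivalently, they are the positive operator concave functions with $g(0)=1$.

Third, we express both conditions as matrix inequalities in real data. Failure of the radial inequality proves that the bus has more than one supply path. It can fail in a ring of five buses that carries only loads.

Section II states the problem and Section III gives the necessary conditions. Section IV shows that they are sufficient, and Section V derives the test for loops. Section VI treats nonproportional loading, and Section VII works through examples. Proofs are collected in the Appendix.

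## II. NOSE CURVE PROBLEM

### A. Power Flow Model

We use the model of [1]. The buses are $\mathcal N=\{0,\dots,n\}$, bus $0$ is the swing bus, and $\mathcal N^+=\mathcal N\setminus\{0\}$. A line $i\sim j$ has conductance $y_{ij}$, and $Y_i:=\sum_{j\sim i}y_{ij}$. Bus $i$ has squared voltage $v_i>0$ and power injection $p_i$. We assume throughout:

- A1) The network is connected and every $y_{ij}$ is positive.
- A2) The injections $p=(p_1,\dots,p_n)$ do not depend on voltage and may have either sign.
- A3) $v_0=1$ unless stated otherwise.

The power flow equations are

$$\pi_i(v):=\sum_{j\sim i}y_{ij}\left(v_i-\sqrt{v_iv_j}\right)=p_i,\qquad i\in\mathcal N^+. \tag{1}$$

Let $\mathcal S$ be the set of $p$ for which (1) has a positive solution, and let $\mathcal S^\circ$ be its interior. Vector inequalities are componentwise. A positive $v$ with $\pi(v)\le p$ is called a *subsolution*.

Let $Z$ be the inverse of the conductance Laplacian with row and column $0$ deleted. Its entries are nonnegative. The affine bound of [1] is $\hat v(p)=\mathbf 1+2Zp$. Define

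$$\Gamma(a,q):=\tfrac14\left(\sqrt a+\sqrt{a+4q}\right)^2,\qquad a_i(v):=\Big(\sum_{j\sim i}\frac{y_{ij}}{Y_i}\sqrt{v_j}\Big)^2 .$$

Thus $\sqrt{\Gamma(a,q)}$ is the larger root of $X^2-\sqrt a\,X=q$.

**Lemma 1:**

(a) If $p$ has a subsolution, it has a greatest one, $v(p)$. This vector solves (1) and satisfies $v(p)\le\hat v(p)$.

(b) The set $\mathcal S$ is convex, and $v(\cdot)$ is nondecreasing and concave on it. A vector $p$ lies in $\mathcal S^\circ$ if and only if $\pi(w)<p$ for some $w>0$. In particular, $0\in\mathcal S^\circ$.

(c) For $p\in\mathcal S^\circ$, the iterates

$$u^0=\hat v(p),\qquad u_i^{k+1}=\Gamma\big(a_i(u^k),\,p_i/Y_i\big) \tag{2}$$

satisfy $a_i(u^k)+4p_i/Y_i>0$ and decrease to $v(p)$.

Parts (a) and (b) are essentially known [1], [4]–[6]. Appendix A proves all three parts. The vector $v(p)$ is the high-voltage solution. It minimizes the substation injection, so it is optimal for the OPF problem of [1] when injections are fixed, voltage limits are absent and the substation cost is increasing.

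### B. Nose Curves

**Definition 1:** Let $p\in\mathcal S^\circ$ and $i\in\mathcal N^+$. The *nose curve* and the *transfer function* of bus $i$ are

$$f(t)=v_i(tp),\quad 0\le t\le1,\qquad\qquad F(\zeta)=\zeta f(1/\zeta),\quad \zeta\ge1 .$$

Since (1) is homogeneous, $F(\zeta)$ is the squared voltage of bus $i$ when the injections are $p$ and $v_0=\zeta$.

Let $\mathcal C$ be the set of positive continuous functions $g$ on $[0,1]$ with $g(0)=1$, under the uniform distance. For $g\in\mathcal C$ we always write $G(\zeta)=\zeta g(1/\zeta)$.

**Definition 2:** $\mathcal F_{\rm mesh}$ is the closure in $\mathcal C$ of the nose curves of all networks. $\mathcal F_{\rm rad}$ is the closure of those of radial networks. $\mathcal F_{\rm path}$ is the closure of those of the last bus of a path $0\sim1\sim\dots\sim n$.

The problem is to identify these three sets.

## III. ANALYTIC CONTINUATION

Let $\mathbb H$ be the open upper half-plane. Write $G\in\mathrm{Pick}(c)$ if $G$ is real on $(c,\infty)$ and extends holomorphically to $\mathbb C\setminus(-\infty,c]$ with $G(\mathbb H)\subset\mathbb H$. Call $G$ *univalent* if this extension is injective on $\mathbb H$.

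By Nevanlinna's theorem [12, Ch. II], for $G\in\mathrm{Pick}(c)$ and $\zeta_0>c$,

$$G(\zeta)=G(\zeta_0)+\alpha(G)(\zeta-\zeta_0)+\int_{(-\infty,c]}\Big(\frac1{\zeta_0-\xi}-\frac1{\zeta-\xi}\Big)d\mu(\xi). \tag{3}$$

Here $\mu\ge0$, $\int(1+\xi^2)^{-1}d\mu<\infty$, and $\alpha(G)=\lim_{\zeta\to+\infty}G(\zeta)/\zeta\ge0$. Hence $G$ is strictly increasing and concave on $(c,\infty)$, and $G'$ decreases to $\alpha(G)$. Moreover,

$$|\operatorname{Im}G(\zeta)|\ge\alpha(G)|\operatorname{Im}\zeta|,\qquad \operatorname{Re}G(\zeta)\ge G(\operatorname{Re}\zeta)\ \text{ if }\operatorname{Re}\zeta>c. \tag{4}$$

If $G$ comes from some $g\in\mathcal C$, then $\alpha(G)=g(0)=1$.

**Lemma 2:** Every transfer function belongs to $\mathrm{Pick}(1)$. If only one path joins the swing bus to bus $i$, the transfer function of bus $i$ is univalent.

Appendix B gives the proof.

*Related Work:* When every bus is a load, (1) is a quadratic vector equation in the reciprocal voltages. The half-plane property of such equations is well known in random matrix theory [13]. We prove injectivity by exhibiting a left inverse, as Biane does for free convolution with a semicircle law [14].

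The main work of this paper is the converse of Lemma 2. It uses Loewner's method of approximating univalent maps by slit maps [15]. The connection between univalent self-maps of $\mathbb H$ and Loewner chains has been developed in noncommutative probability [16]. What is added here is the realization of these maps by power networks.

## IV. NECESSARY AND SUFFICIENT CONDITIONS

The two properties in Lemma 2 are the only restrictions on nose curves that survive uniform limits.

**Theorem 1:** For $g\in\mathcal C$, the following are equivalent:

- $g\in\mathcal F_{\rm rad}$;
- $g\in\mathcal F_{\rm path}$;
- $G\in\mathrm{Pick}(1)$ and $G$ is univalent.

Thus lateral branches add no curves, in the limit, to those of a single feeder. The proof, in Appendix C, rests on the expansion

$$\Gamma(a,q)=a+2q-\frac{q^2}{a}+O\!\left(\frac{|q|^3}{a^2}\right),\qquad |q|\le a/8. \tag{5}$$

A bus attached by a weak line turns the squared voltage $a$ of its neighbor into $\Gamma(a,q)$ and hardly disturbs the rest of the network. The terms $a+2q$ are the affine model of [1]. The loss term $-q^2/a$ is one Euler step of Loewner's equation.

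**Theorem 2:** For $g\in\mathcal C$, the following are equivalent:

- $g\in\mathcal F_{\rm mesh}$;
- $G\in\mathrm{Pick}(1)$;
- $g$ is operator concave on $[0,1)$, that is, $g\big(\frac{A+B}2\big)\succeq\frac{g(A)+g(B)}2$ for all Hermitian matrices $A,B$ of equal size with spectra in $[0,1)$.

Moreover, $\mathcal F_{\rm mesh}$ is the closed convex hull of $\mathcal F_{\rm rad}$ in $\mathcal C$.

Appendix D gives the proof. The last statement identifies the effect of loops: in the limit, they allow radial curves to be averaged and nothing more.

The networks built in both proofs can be large. Their conductances differ by many orders of magnitude, and their intermediate voltages need not stay near nominal values. We make no sufficiency claim for networks restricted to a voltage band or to loads only.

## V. A TEST FOR LOOPS

For distinct $\zeta_1,\dots,\zeta_m>1$, define

$$\Lambda_{ab}=\frac{G(\zeta_a)-G(\zeta_b)}{\zeta_a-\zeta_b}\quad(a\ne b),\qquad \Lambda_{aa}=G'(\zeta_a).$$

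For a transfer function, these numbers require only the voltage of one bus and its sensitivity at $m$ substation settings, or equivalently at $m$ loading levels. Neither conductances nor injections need to be known.

**Theorem 3:** Let $g\in\mathcal C$ be continuously differentiable on $(0,1)$.

(a) $g\in\mathcal F_{\rm mesh}$ if and only if $[\Lambda_{ab}-1]\succeq0$ for every finite set of points.

(b) $g\in\mathcal F_{\rm rad}$ if and only if all $\Lambda_{ab}$ are positive and $[\log\Lambda_{ab}]\succeq0$ for every finite set of points.

Appendix E derives this from Theorems 1 and 2 and the criteria of Loewner [17], FitzGerald [19] and Horn [20]. By Lemma 2 and Theorem 1, a bus with a unique supply path passes test (b). In particular it satisfies

$$(\log\Lambda_{12})^2\le\log\Lambda_{11}\cdot\log\Lambda_{22}. \tag{6}$$

A violation proves that a second supply path exists. Passing the test does not prove that the network is radial.

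One loop is enough to leave $\mathcal F_{\rm rad}$.

**Proposition 1:** There is a ring of five buses, with loads at three buses and no generation except at the swing bus, that has a nose curve outside $\mathcal F_{\rm rad}$.

The ring is constructed in Appendix F. By Theorem 3, it fails test (b) on some finite set of points.

## VI. EXTENSION TO NONPROPORTIONAL LOADING

The distinction between radial and mesh networks depends on all injections vanishing together at $t=0$.

**Proposition 2:** Allow injections $p(t)=p^0+tp^1$ with $p(t)\in\mathcal S^\circ$ for $0\le t\le1$. Then every $g\in\mathcal F_{\rm mesh}$ is a uniform limit of curves $v_n(p(t))$ of path networks.

Appendix G gives the proof. Data for test (b) must therefore come from proportional loading, or from changing the substation voltage at fixed injections.

## VII. CASE STUDY

*Example 1 (one line):* For the two-bus network of [1, Example 1], put $q=p_1/y_{01}$. Then $F=\Gamma(\zeta,q)$, whose inverse is

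$$\zeta=F-2q+q^2/F .$$

This is the Joukowski map. So $F$ maps $\mathbb H$ injectively onto the complement in $\mathbb H$ of a half-disc of radius $|q|$. The gap to the affine bound $\zeta+2q$ is $q^2/F$.

*Example 2 (an ellipse):* Let $g(t)=\sqrt{1-t^2/2}$. Then $G(\zeta)=\sqrt{\zeta^2-1/2}$ maps $\mathbb H$ injectively onto the complement of a vertical slit. Hence path networks approximate $g$.

*Example 3 (a parabola):* Let $g(t)=1-t^2/2$. Then $G(\zeta)=\zeta-1/(2\zeta)$ lies in $\mathrm{Pick}(1)$, but $G'$ vanishes at $\mathrm i/\sqrt2$. Hence mesh networks approximate $g$ and radial networks do not.

The two-point test detects this. At $(\zeta_1,\zeta_2)=(1.25,5)$,

$$\Lambda_{11}=1.32,\qquad\Lambda_{12}=1.08,\qquad\Lambda_{22}=1.02 .$$

The left side of (6) is about $0.00592$ and the right side is about $0.00550$. Derivatives converge along with the curves (Lemma 3 below), so every network whose nose curve is close enough to this parabola violates (6).

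## VIII. CONCLUSION

Up to uniform closure, and without voltage limits or sign restrictions on injections, the nose curves of DC networks are the positive operator concave functions with value $1$ at no load. Radial networks produce exactly those whose transfer function is univalent, and path networks already produce all of these. The difference can be seen in a matrix inequality at one bus, and it appears in a ring of five buses.

We have not determined the corresponding classes for networks with loads only, with a prescribed voltage band, or with a bounded number of loops.

## APPENDIX

### A. Proof of Lemma 1

(a) The map $T_i(v)=\big(p_i+\sum_{j\sim i}y_{ij}\sqrt{v_iv_j}\big)/Y_i$ is nondecreasing, and $w>0$ is a subsolution exactly when $w\le T(w)$. The arithmetic–geometric mean inequality gives

$$\pi_i(v)\ge\tfrac12\sum_{j\sim i}y_{ij}(v_i-v_j).$$

Since $Z\ge0$, every subsolution satisfies $w\le\hat v$. Hence $\hat v>0$, and the same inequality gives $\pi(\hat v)\ge p$, that is, $T(\hat v)\le\hat v$. The sequence $T^k(\hat v)$ therefore decreases and stays above every subsolution. Its limit solves (1).

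(b) Each $\pi_i$ is convex, so convex combinations of subsolutions are subsolutions for the combined injections. A subsolution also remains one when $p$ increases. With (a), this proves the first sentence.

If $\pi(w)<p$, then $w$ is a subsolution for all injections near $p$. If $p\in\mathcal S^\circ$, take $w=v(p-\delta\mathbf 1)$ for small $\delta>0$. Finally, $\pi(\mathbf 1-\epsilon Z\mathbf 1)=-\frac\epsilon2\mathbf 1+O(\epsilon^2)$, so $0\in\mathcal S^\circ$.

(c) Let $\Phi$ be the map in (2). Fix $w>0$ with $\pi(w)<p$, so that $w\le v(p)$. For $u\ge v(p)$, the quadratic

$$\chi(X)=X^2-\sqrt{a_i(u)}\,X-p_i/Y_i$$

is negative at $\sqrt{w_i}$. Its discriminant is therefore positive, and $\sqrt{u_i}$ exceeds its smaller root. Since $Y_i\chi(\sqrt{u_i})=\pi_i(u)-p_i$, the numbers $u_i-\Phi_i(u)$ and $\pi_i(u)-p_i$ have the same sign.

Thus $\Phi(\hat v)\le\hat v$ and $\Phi(v(p))=v(p)$. As $\Phi$ is continuous and nondecreasing, the iterates decrease to a solution of (1) that is at least $v(p)$. By (a), it equals $v(p)$. ∎

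### B. Proof of Lemma 2

We first record that the two properties pass to limits.

**Lemma 3:** Let $G_k\in\mathrm{Pick}(1)$ be positive on $(1,\infty)$ and converge there pointwise to a positive nonconstant $G$. Then $G\in\mathrm{Pick}(1)$, and the convergence is locally uniform on $\mathbb C\setminus(-\infty,1]$. If every $G_k$ is univalent, so is $G$.

*Proof:* The $G_k$ omit $(-\infty,0]$ and so form a normal family. Vitali's theorem gives the convergence. The open mapping theorem gives $G(\mathbb H)\subset\mathbb H$, and Hurwitz's theorem gives injectivity. ∎

*Half-plane property.* Consider the members of $\mathrm{Pick}(1)$ that are positive on $(1,\infty)$. This class is preserved by adding a real constant, provided positivity is kept. It is also preserved by

$$(G_j)_j\mapsto\Big(\sum_j\theta_j\sqrt{G_j}\Big)^2,\qquad\theta_j>0,$$

because the square root maps $\mathbb H$ onto the open first quadrant, which is a convex cone.

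Apply (2) to the injections $p/\zeta$ and multiply by $\zeta$. The resulting functions satisfy

$$F_0^k=\zeta,\qquad F_i^0=\zeta+2(Zp)_i,\qquad F_i^{k+1}=\Gamma\big(a_i(F^k),p_i/Y_i\big).$$

Each step is composed of the two operations above, and Lemma 1(c) supplies the required positivity. The functions $F_i^k$ converge pointwise to the transfer function $F_i$, which is nonconstant because $F_i(\zeta)/\zeta\to1$. Lemma 3 gives $F_i\in\mathrm{Pick}(1)$.

*Injectivity.* We use induction on the length of the unique path from $0$ to $i$. Its first line $0\sim j$ lies on no cycle. Delete this line, and let $\mathcal B$ be the component containing $j$, regarded as a network with swing bus $j$.

Let $F_k^{\mathcal B}(\zeta)$ be the high-voltage solution of $\mathcal B$ when $v_j=\zeta$, so that $F_j^{\mathcal B}(\zeta)=\zeta$. For large $c$ these functions are positive members of $\mathrm{Pick}(c)$, by the first part applied to the injections $p/c$. For large real $\zeta$,

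$$F_k(\zeta)=F_k^{\mathcal B}(F_j(\zeta)),\qquad k\in\mathcal B. \tag{7}$$

Indeed, the left side solves the equations of $\mathcal B$, so it is at most the right side. Replacing it by the right side gives a subsolution of the whole network, since $\pi_j$ cannot increase. This proves the reverse inequality.

The power flow equation at bus $j$ now reads

$$y_{0j}\sqrt\zeta=Y_j\sqrt{F_j}-\frac{p_j}{\sqrt{F_j}}-\sum_{k\sim j,\ k\neq0}y_{jk}\sqrt{F_k^{\mathcal B}(F_j)}. \tag{8}$$

Both (7) and (8) extend to $\mathbb H$ by the identity theorem. By (8), the value $F_j(\zeta)$ determines $\zeta$, so $F_j$ is univalent. By (7) and the induction hypothesis, $F_i$ is a composition of univalent maps. ∎

### C. Proof of Theorem 1

Clearly $\mathcal F_{\rm path}\subset\mathcal F_{\rm rad}$. By Lemmas 2 and 3, $g\in\mathcal F_{\rm rad}$ implies that $G$ is a univalent member of $\mathrm{Pick}(1)$. The remaining implication follows from Lemmas 4–7.

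**Lemma 4:** Let a network have injections $p(t)\in\mathcal S^\circ$, affine in $t\in[0,1]$. Let $\theta_j\ge0$, $j\in\mathcal N$, sum to one, and put

$$a(t)=\Big(\sum_j\theta_j\sqrt{v_j(p(t))}\Big)^2 .$$

Let $q(t)$ be affine with $a+4q>0$ on $[0,1]$. Add a bus with injection $\eta q(t)$, joined to each $j$ with $\theta_j>0$ by a line of conductance $\eta\theta_j$. For small $\eta>0$, the new injections lie in the interior of the new solvable set. As $\eta\to0$, the squared voltage of the new bus tends uniformly to $\Gamma(a,q)$.

*Proof:* Fix a small $\delta>0$. Let $v^\pm=v(p(t)\pm\delta\mathbf 1)$, and define $a^\pm$ from $v^\pm$ in the same way as $a$.

At the vector $\big(v^-,\Gamma(a^-,q-\delta)\big)$, the new bus injects $\eta(q-\delta)$ and each old bus injects $p_j-\delta+O(\eta)$. For small $\eta$ this is a strict subsolution. This proves the claim about the interior and gives a lower bound on the high-voltage solution $v'$ of the enlarged network.

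The affine bound of the enlarged network solves a linear system. After the row of the new bus is divided by $\eta$, this system has a nonsingular limit as $\eta\to0$. So $v'$ is bounded uniformly in $t$ and small $\eta$. Its restriction to the old network therefore satisfies $\pi\le p+O(\eta)$, and is at most $v^+$ for small $\eta$.

The voltage of the new bus solves $X^2-\sqrt{a'}X=q$ for some $a'\le a^+$. Hence

$$\Gamma(a^-,q-\delta)\le v'_{n+1}\le\Gamma(a^+,q).$$

The concave function $v(\cdot)$ is continuous on $\mathcal S^\circ$, so both bounds tend uniformly to $\Gamma(a,q)$ as $\delta\to0$. ∎

**Lemma 5:** Let $\mathcal F$ be $\mathcal F_{\rm path}$ or $\mathcal F_{\rm mesh}$. Let $g\in\mathcal F$, and let $q$ be a real multiple of $t$.

(a) If $g+4q>0$, then $\Gamma(g,q)\in\mathcal F$.

(b) If $g+q>0$, then $g+q\in\mathcal F$.

*Proof:* For (a), approximate $g$ by a nose curve and apply Lemma 4 with all weight on the observed bus. A path remains a path.

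For (b), let $\kappa>0$ be a lower bound for both $g$ and $g+q$. Put $g_0=g$ and $g_{j+1}=\Gamma(g_j,q/(2m))$. While $g_j\ge\kappa/2$, (5) gives $g_{j+1}=g_j+q/m+O(m^{-2})$. For large $m$, induction yields

$$|g_j-g-jq/m|\le Cj/m^2,\qquad g_j\ge\kappa/2,\qquad j\le m,$$

with $C$ independent of $j$ and $m$. By (a), $g_m\in\mathcal F$, and $g_m\to g+q$ uniformly. ∎

Let $K$ be a continuous increasing function on $[1,\infty)$ with $K(\zeta)/\zeta\to1$. Call $K$ *$\mathcal F$-realizable* if $t\mapsto t\,(K(1/t)+c)$ belongs to $\mathcal F$ for some $c>-K(1)$. By Lemma 5(b), this then holds for every such $c$. We use three rules.

- R1) The function $\zeta$ is realizable, and adding a constant preserves realizability.
- R2) If realizable functions converge pointwise to a function $K$ of the above kind, then $K$ is realizable.
- R3) If $K$ is realizable, $u<K(1)$ and $q>0$, then $\Gamma(K-u,q)-2q+u$ is realizable.

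For R1, take a network with zero injections. R2 holds because members of $\mathcal F$ are concave, and concave functions on $[0,1]$ that converge pointwise to a continuous function converge uniformly. R3 follows from Lemma 5(a) and the homogeneity of $\Gamma$.

Let $U:[0,\sigma]\to\mathbb R$ be continuous and let $\beta\in\mathbb R$. Consider

$$\partial_rK_r(\zeta)=-\frac1{K_r(\zeta)-U(r)},\qquad K_0(\zeta)=\zeta+\beta. \tag{9}$$

If the solution for $\zeta=1$ exists and satisfies $K_r(1)>U(r)$ on $[0,\sigma]$, call $K_\sigma$ a *flow map*.

**Lemma 6:** Every flow map is $\mathcal F_{\rm path}$-realizable.

*Proof:* Solutions of (9) preserve their order. Hence there is $\kappa>0$ with $K_r(\zeta)-U(r)\ge\kappa$ for all $\zeta\ge1$ and all $r$.

Take a step $\Delta=\sigma/m$. By (5), rule R3 with $u=U(j\Delta)$ and $q=\sqrt\Delta$ performs

$$K\mapsto K-\frac{\Delta}{K-U(j\Delta)}+O(\Delta^{3/2}),$$

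uniformly on $K-U(j\Delta)\ge\kappa/2$. This is Euler's method for (9), with additional errors whose sum is $O(\Delta^{1/2})$.

On the region $K-U(r)\ge\kappa/2$, the vector field is bounded, Lipschitz in $K$, and uniformly continuous in $r$. By the discrete Gronwall inequality, for large $m$ the iterates remain in this region, and the last one tends uniformly to $K_\sigma$. Apply R1–R3. ∎

The next lemma uses two classical results.

*Kernel theorem* [22, Theorem 3.1], for decreasing domains. Let $\Omega_k\subsetneq\mathbb C$ be decreasing simply connected domains. Let $\Omega$ be a component of the interior of their intersection, and let $w\in\Omega$. Then the Riemann maps onto $\Omega_k$, normalized to send a fixed point to $w$ with positive derivative, converge locally uniformly to the Riemann map onto $\Omega$ with the same normalization.

*Loewner's slit theorem* [15], in its half-plane form [21, Sec. 4.1]. Let $\gamma$ be a simple arc that starts on $\mathbb R$ and otherwise lies in $\mathbb H$. Let $h_r$ map $\mathbb H\setminus\gamma[0,r]$ conformally onto $\mathbb H$ with $h_r(z)-z\to0$ at infinity, and extend it by reflection. For a suitable parametrization of $\gamma$ by an interval $[0,\sigma]$, there is a continuous real function $\lambda$ such that

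$$\partial_rh_r(z)=\frac1{h_r(z)-\lambda(r)},\qquad h_0(z)=z,$$

at all points of the closed half-plane off the arc. For real $x>\gamma(0)$ one has $h_r(x)>\lambda(r)$.

**Lemma 7:** If $g\in\mathcal C$ and $G\in\mathrm{Pick}(1)$ is univalent, then $G$ is a locally uniform limit of flow maps on $[1,\infty)$.

*Proof:* *Step 1: smoothing the boundary.* For $\epsilon>0$, put $c=1-\epsilon$ and

$$G_\epsilon(\zeta)=G\Big(1+\big(\sqrt{\zeta-c}+\epsilon\big)^2\Big).$$

Then $G_\epsilon\in\mathrm{Pick}(c)$ and $\alpha(G_\epsilon)=1$. Also $G_\epsilon\to G$ locally uniformly on $[1,\infty)$ as $\epsilon\to0$. It suffices to approximate $G_\epsilon$.

By reflection and strict monotonicity on $(1,\infty)$, $G$ is injective on all of $\mathbb C\setminus(-\infty,1]$. So $G_\epsilon$ maps $D=\mathbb C\setminus(-\infty,c]$ conformally onto

$$\Omega=G(\Pi),\qquad \Pi=\{z:\operatorname{Re}\sqrt{z-1}>\epsilon\}.$$

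The curve $\gamma(s)=G(1+(\epsilon+\mathrm is)^2)$, $s\ge0$, is simple. It starts on $\mathbb R$ and otherwise lies in $\mathbb H$. Write $\gamma^*$ for its mirror image.

If $z\to\infty$ in the closure of $\Pi$ with $\operatorname{Im}z$ bounded, then $\operatorname{Re}z\to+\infty$. Hence (4) shows that $G(z)\to\infty$ whenever $z\to\infty$ in that closure. It follows that $\gamma(s)\to\infty$ and $\partial\Omega\subset\gamma\cup\gamma^*$. The real points of $\Omega$ exceed $\gamma(0)$. Therefore $\Omega$ is a component of the complement of the closed set $(-\infty,\gamma(0)]\cup\gamma\cup\gamma^*$.

*Step 2: slit maps.* The domains

$$\Omega_s=\mathbb C\setminus\big((-\infty,\gamma(0)]\cup\gamma[0,s]\cup\gamma^*[0,s]\big)$$

are simply connected, decrease with $s$, and contain $\Omega$. Let $\phi_s:D\to\Omega_s$ be conformal with $\phi_s(1)=G_\epsilon(1)$ and $\phi_s'(1)>0$. By the kernel theorem, $\phi_s\to G_\epsilon$ locally uniformly on $D$ as $s\to\infty$.

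By symmetry, $\phi_s$ maps $(c,\infty)$ onto $(\gamma(0),\infty)$ and maps $\mathbb H$ onto $\mathbb H\setminus\gamma[0,s]$. Apply the slit theorem to the arc $\gamma[0,s]$. The map $h_\sigma\circ\phi_s$ is an automorphism of $\mathbb H$ fixing infinity, so

$$h_\sigma(\phi_s(\zeta))=\alpha_s\zeta+\beta_s,\qquad\alpha_s=\alpha(\phi_s)>0 .$$

The functions

$$K_r(\zeta)=\alpha_s^{-1}\,h_{\sigma-\alpha_s^2r}(\phi_s(\zeta)),\qquad0\le r\le\sigma/\alpha_s^2,$$

solve (9) with $U(r)=\lambda(\sigma-\alpha_s^2r)/\alpha_s$. They satisfy $K_r(1)>U(r)$ because $\phi_s(1)>\gamma(0)$. Hence $\phi_s/\alpha_s$ is a flow map.

*Step 3: normalization.* It remains to show that $\alpha_s\to1$. The function $\psi=\phi_s^{-1}\circ G_\epsilon$ lies in $\mathrm{Pick}(c)$, maps $(c,\infty)$ into itself, and fixes $1$. By concavity,

$$\frac1{\alpha_s}=\alpha(\psi)\le\frac{\psi(1)-\psi(c^+)}{1-c}\le1 .$$

On the other hand, $\alpha_s\le\phi_s'(\zeta)$ for every $\zeta>c$, so $\limsup_s\alpha_s\le G_\epsilon'(\zeta)$. The right side tends to $1$ as $\zeta\to\infty$. ∎

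If $G$ is a univalent member of $\mathrm{Pick}(1)$, then Lemmas 6 and 7 and rule R2 show that it is $\mathcal F_{\rm path}$-realizable. Since $G(1)>0$, this means $g\in\mathcal F_{\rm path}$. ∎

### D. Proof of Theorem 2

*Operator concavity.* By [18, Theorem V.2.9], $1-g$ is operator convex on $[0,1)$ if and only if $(1-g(t))/t$ is operator monotone on $(0,1)$. By Loewner's theorem [17], this holds if and only if that function continues analytically to $\mathbb H$ with nonnegative imaginary part.

With $\zeta=1/t$, the function equals $\zeta-G(\zeta)$. The condition therefore says that $G$ continues to $\mathbb H$ with $\operatorname{Im}G(\zeta)\ge\operatorname{Im}\zeta$. By (4), this is equivalent to $G\in\mathrm{Pick}(1)$.

*Necessity* of $G\in\mathrm{Pick}(1)$ follows from Lemmas 2 and 3. Sufficiency needs two more lemmas.

**Lemma 8:** $\mathcal F_{\rm mesh}$ is convex.

*Proof:* Let $g_1,g_2\in\mathcal F_{\rm mesh}$ and $0<\theta<1$. Two networks joined at the swing bus do not interact. So Lemma 4 with $q=0$ shows that $(\theta\sqrt{g_1}+(1-\theta)\sqrt{g_2})^2\in\mathcal F_{\rm mesh}$.

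Apply this to $g_1+ct$ and $g_2+ct$ with $c>0$, and then subtract $ct$. By Lemma 5(b), $\mathcal F_{\rm mesh}$ contains the positive function

$$\theta g_1+(1-\theta)g_2-\theta(1-\theta)\left(\sqrt{g_1+ct}-\sqrt{g_2+ct}\right)^2 .$$

As $c\to\infty$, the squared term decreases to zero at every $t\in[0,1]$. The convergence is uniform by Dini's theorem. ∎

**Lemma 9:** There are univalent $\varphi_k\in\mathrm{Pick}(0)$ with $\alpha_k:=\alpha(\varphi_k)>0$ such that $\varphi_k(\zeta)\to-1/\zeta$ for every $\zeta>0$. Moreover, $\alpha_k\to0$.

*Proof:* For $k\ge2$, let

$$S(z)=z^{1-1/k}(1+z/k)^{1/k},\qquad z\in\mathbb H .$$

The imaginary part of $\log S$ lies in $(0,\pi)$. The derivative of $\log S$ has negative imaginary part on the convex set $\mathbb H$, so $\log S$ is injective. Hence $S$ is an injective self-map of $\mathbb H$.

By reflection, $S$ is meromorphic on the Riemann sphere minus $[-k,0]$, with a simple pole at infinity. It is positive on $(0,\infty)$. On $(-\infty,-k)$ it increases from $-\infty$ to $0$ with positive derivative. Choose $z_k<-k$ with $S(z_k)=-1/k$, and put

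$$M(\zeta)=\frac{\zeta}{1+\zeta/z_k},\qquad\varphi_k(\zeta)=-\frac1{S(M(\zeta))+1/k}.$$

Then $\varphi_k$ is a composition of injective self-maps of $\mathbb H$.

The map $M$ sends $(0,\infty)$ onto the arc $(0,\infty]\cup(-\infty,z_k)$, on which $S\ne-1/k$. So $\varphi_k$ is real and holomorphic along $(0,\infty)$, and $\varphi_k\in\mathrm{Pick}(0)$. Since $M(\infty)=z_k$ and $S'(z_k)>0$, the function $\varphi_k$ has a simple pole at infinity. Thus $\alpha_k>0$.

As $k\to\infty$, both $M$ and $S$ tend to the identity locally uniformly on $(0,\infty)$. This gives the limit $-1/\zeta$. By concavity, $\alpha_k\le\varphi_k(\zeta+1)-\varphi_k(\zeta)$. Letting $k\to\infty$ and then $\zeta\to\infty$ gives $\alpha_k\to0$. ∎

*Sufficiency.* Let $G\in\mathrm{Pick}(1)$. Replace $G(\zeta)$ by $G(\zeta+\epsilon)$, then truncate and discretize the measure in (3). This exhibits $G$ as a pointwise limit on $[1,\infty)$ of functions

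$$R(\zeta)=\zeta+b-\sum_{j=1}^m\frac{w_j}{\zeta-\xi_j},\qquad w_j>0,\quad\xi_j<1,\quad R(1)>0. \tag{10}$$

By R2, it suffices to treat $R$.

By Theorem 1, each function $\varphi_k(\zeta-\xi_j)/\alpha_k$ is $\mathcal F_{\rm path}$-realizable. Add a constant to each of them, and to the function $\zeta$, so that all take the value $R(1)$ at $\zeta=1$. They then correspond to members of $\mathcal F_{\rm path}$.

For large $k$, form their convex combination with weights $\alpha_kw_j$, placing the remaining weight $1-\alpha_k\sum_jw_j$ on the shifted function $\zeta$. By Lemma 9, this combination tends pointwise to $R$. By Lemma 8 and R2, $g\in\mathcal F_{\rm mesh}$.

The argument also places $g$ in the closed convex hull of $\mathcal F_{\rm rad}$. With Lemma 8, this proves the last statement of the theorem. ∎

### E. Proof of Theorem 3

(a) If $g\in\mathcal F_{\rm mesh}$, then (3) gives

$$\Lambda_{ab}-1=\int\frac{d\mu(\xi)}{(\zeta_a-\xi)(\zeta_b-\xi)},$$

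which is a Gram matrix. Conversely, the condition implies $\Lambda\succeq0$. Loewner's theorem [17] states that a nonconstant $C^1$ function, all of whose matrices $\Lambda$ are positive semidefinite, continues analytically to a self-map of $\mathbb H$. Theorem 2 then applies.

(b) Along the flow (9), the matrix $\Lambda$ of $K_r$ starts with all entries equal to $1$ and satisfies

$$\partial_r\log\Lambda_{ab}=\frac1{(K_r(\zeta_a)-U(r))\,(K_r(\zeta_b)-U(r))}.$$

The right side is positive semidefinite, so $[\log\Lambda_{ab}]\succeq0$ for every flow map.

If $g\in\mathcal F_{\rm rad}$, then $G$ is a limit of flow maps by Theorem 1 and Lemma 7. Flow maps are realizable and hence concave, so their derivatives converge to $G'$ on $(1,\infty)$. The inequality passes to the limit, where $\Lambda_{ab}\ge1$.

Conversely, suppose $[\log\Lambda_{ab}]\succeq0$ for all point sets. The Schur product theorem gives $[\Lambda_{ab}^s]\succeq0$ for every $s>0$. By the theorem of FitzGerald and Horn [19], [20], a function with positive derivative and this property continues analytically to an injective self-map of $\mathbb H$. Theorem 1 then applies. ∎

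### F. Proof of Proposition 1

Choose $W_3\in\mathbb C$ with $0<\arg W_3<\pi/6$. For $j=3,2,1$, put

$$\omega_j=\arg W_j,\qquad\kappa_j=\frac{\sin(\pi/3)}{\sin(\pi/3+2\omega_j)},\qquad d_j=\kappa_j|W_j|^2,\qquad W_{j-1}=W_j+\frac{d_j}{W_j}.$$

If $0<\omega_j<\pi/6$, then $0<\kappa_j<1$. So $W_{j-1}=W_j+\kappa_j\overline{W_j}$ has argument in $(0,\omega_j)$, and the recursion can continue. The choice of $\kappa_j$ gives

$$\arg\left(1-d_j/W_j^2\right)=\arg\left(1-\kappa_je^{-2\mathrm i\omega_j}\right)=\pi/3 .$$

Define $G_0(\zeta)=\zeta$ and $G_j=\Gamma(G_{j-1},-d_j)$ for $j=1,2,3$. Take $|W_3|$ small enough that $G_{j-1}>4d_j$ on $[1,\infty)$. As in Appendix B, every $G_j$ then lies in $\mathrm{Pick}(1)$.

The equation $X^2-W_{j-1}X+d_j=0$ has roots $W_j$ and $\kappa_j\overline{W_j}$, and only the first lies in the first quadrant. Hence $\sqrt{G_j}=W_j$ at $\zeta^*=W_0^2\in\mathbb H$. At this point,

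$$\frac{d\sqrt{G_3}}{d\sqrt\zeta}=\prod_{j=1}^3\left(1-d_j/W_j^2\right)^{-1}=:-\rho<0 .$$

With $\theta=1/(1+\rho)$, the function

$$G_4=\big(\theta\sqrt{G_3}+(1-\theta)\sqrt\zeta\,\big)^2$$

has zero derivative at $\zeta^*$. It is not univalent, so $g_4(t)=tG_4(1/t)$ lies outside $\mathcal F_{\rm rad}$.

Start with one line of unit conductance feeding the load $d_1$. Apply Lemma 4 twice to append buses $2$ and $3$, with $q=-d_2t$ and $q=-d_3t$. Apply it once more, with $q=0$, to join bus $4$ to buses $3$ and $0$ with weights $\theta$ and $1-\theta$.

The result is a five-bus ring whose nose curve at bus $4$ can be made arbitrarily close to $g_4$. Since $\mathcal F_{\rm rad}$ is closed, a close enough curve lies outside it. ∎

### G. Proof of Proposition 2

Let $\mathcal F'$ be the closure, among positive continuous functions on $[0,1]$, of the path curves allowed in the proposition. Lemma 4 covers affine injections, so Lemma 5 holds for $\mathcal F'$ and every affine $q$, with the same proof.

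By (10) and concavity, it suffices to treat a positive function of the form $g_m$, where

$$g_j(t)=1+bt-\sum_{l\le j}\frac{w_lt^2}{1-\xi_lt}.$$

Every $g_j$ is at least $g_m$ and so is positive. Lemma 5(b) gives $g_0\in\mathcal F'$.

Suppose $g_{j-1}\in\mathcal F'$. For large $N$, put

$$A=g_{j-1}+N(1-\xi_jt),\qquad q=\sqrt{Nw_j}\;t .$$

By Lemma 5 and (5), $\mathcal F'$ contains

$$\Gamma(A,q)-N(1-\xi_jt)-2q=g_{j-1}-\frac{Nw_jt^2}{A}+O(N^{-1/2}).$$

This tends uniformly to $g_j$ as $N\to\infty$. By induction, $g_m\in\mathcal F'$. ∎
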